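# Finite length of spectral conjugate gradient and other descent methods on convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai, Yue and Mo proved that their spectral conjugate gradient methods SRMIL and SMRMIL drive a subsequence of gradients to zero. We show that, on every differentiable convex function on $\mathbb R^n$ that has a minimizer, the iterates of both methods have finite length and converge to a minimizer under the standard Wolfe or Armijo line search. No Lipschitz, bounded level set or Kurdyka–Łojasiewicz assumption is used. The proof rests on a geometric inequality for arbitrary polygonal paths. On the same functions, this inequality gives finite length for every method whose steps satisfy the Armijo inequality and whose directions have cosine at least $\tau>0$ with the negative gradient. For $n\ge2$, a fixed Armijo parameter $\rho\le1/10$ and small $\tau$, the worst ratio of length to level set diameter in this class is $(\Theta(1/\tau))^{2^{n-1}}$, with constants independent of $n$. We also show that the convergence theorem of Attouch, Bolte and Svaiter holds without the Kurdyka–Łojasiewicz property for closed proper convex functions on $\mathbb R^n$ that have a minimizer.

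**Keywords:** convex optimization; spectral conjugate gradient methods; convergence of iterates; finite length; variable metric methods

**Mathematics Subject Classification:** 52A40, 65K10, 90C25

## 1. Introduction

Consider the unconstrained optimization problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

with a continuously differentiable objective. A line search method produces the iterates

$$x_{k+1}=x_k+\alpha_kd_k \tag{1.2}$$

from directions $d_k$ and step lengths $\alpha_k>0$. We write $g=\nabla f$, $g_k=g(x_k)$, $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$. All norms are Euclidean.

Conjugate gradient methods, which go back to [1, 2], form $d_k$ from $g_k$ and $d_{k-1}$. Cai, Yue and Mo [3] recently inserted the RMIL and MRMIL parameters [4, 5] into the spectral direction of Zhang, Zhou and Li [6]. Assuming a bounded level set and a Lipschitz gradient, they obtained $\liminf_k\|g_k\|=0$. Conclusions of this kind are customary in the subject, but they do not say whether the computed points converge. Even for convex problems, a recent spectral method is shown to have optimal accumulation points, with convergence of the whole sequence established under strong convexity [7].

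Three main tools are available for proving that iterates converge.

The first is quasi-Fejér monotonicity. It handles steepest descent with the Armijo search on convex functions [8]. It extends to variable metrics when the changes of the metric satisfy a monotonicity or summability condition [9, 10].

The second is the Kurdyka–Łojasiewicz (KL) inequality. With it, Absil, Mahony and Andrews [11] and Attouch, Bolte and Svaiter [12] proved convergence for very general descent methods. However, smooth convex functions need not satisfy this inequality, even in the plane [13].

The third is self-contractedness. The length of a steepest descent curve of a convex function is at most $2^{O(n\log n)}$ times its diameter [14, 15], and there are analogues for gradient and proximal steps [16, 17]. This property is tied to the gradient direction. A relaxation studied in [18] gives finite length when its parameter is below $1/n$, whereas a weaker cone condition gives finite length in $\mathbb R^2$ but can fail to do so in $\mathbb R^3$.

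On the negative side, Bolte and Pauwels [19] constructed smooth convex functions on which steepest descent with exact line search, or exact block minimization, does not converge.

This paper shows that, in finite dimension, convexity can replace the KL inequality. Our main tool is Theorem 3.1: for any polygonal path $z_0,\dots,z_N$ in $\mathbb R^n$, of length $\ell$ and diameter $D$,

$$\sum_{i=1}^N\operatorname{dist}\big(z_i,\operatorname{conv}\{z_0,\dots,z_{i-1}\}\big)\le 32\pi^2\,D^{\gamma}\ell^{1-\gamma},\qquad \gamma=2^{1-n}.$$

When the iterates of a descent method on a convex function are read backwards, sufficient decrease makes sums of this type comparable to $\ell$. The inequality then bounds $\ell$.

For convex objectives that attain their minimum, we obtain convergence of the iterates of the two methods of [3], of all line search methods satisfying the angle and Armijo conditions, and of all methods satisfying the descent conditions of [12]. The last class includes cyclic block proximal gradient methods whose metrics vary arbitrarily between suitable fixed bounds. We also show that the exponent $\gamma$ is optimal. To our knowledge, the inequality and these convergence results are new.

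Section 2 recalls the two methods and derives the estimate that motivates our approach. Section 3 proves the geometric inequality and the convergence of both methods. Section 4 treats general search directions and constructs worst-case problems. Section 5 deals with nonsmooth and constrained problems, and Section 6 concludes.

## 2. Motivation and algorithms

The conjugate parameters of [4] and [5] are

$$\beta_k^{\rm RMIL}=\frac{g_k^T(g_k-g_{k-1})}{\|d_{k-1}\|^2},\qquad \beta_k^{\rm MRMIL}=\frac{g_k^T(g_k-g_{k-1}-d_{k-1})}{\|d_{k-1}\|^2}. \tag{2.1}$$

The SRMIL and SMRMIL methods use the first and the second of these, respectively, in the direction

$$d_1=-g_1,\qquad d_k=-g_k+\beta_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1},\quad k\ge2. \tag{2.2}$$

Consequently,

$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|\ge\|g_k\|. \tag{2.3}$$

Fix $0<\rho<\sigma<1$ and $0<\delta<1$. The standard Armijo search takes the largest $\alpha_k\in\{1,\delta,\delta^2,\dots\}$ satisfying the Armijo inequality

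$$f(x_k+\alpha_kd_k)\le f_k+\rho\alpha_kg_k^Td_k. \tag{2.4}$$

The standard Wolfe search takes any $\alpha_k>0$ satisfying (2.4) and

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{2.5}$$

**Algorithm 1** (SRMIL and SMRMIL [3], with zero tolerance)

- **Step 0.** Choose $x_1$ and one of the parameters in (2.1). Put $k=1$.
- **Step 1.** Stop if $g_k=0$. Otherwise form $d_k$ by (2.2).
- **Step 2.** Find $\alpha_k$ by either line search.
- **Step 3.** Apply (1.2), increase $k$ by one, and go to Step 1.

If a method stops, we continue its sequence of iterates as a constant.

Under the Wolfe search, the angle between $d_k$ and $-g_k$ can be arbitrarily close to $\pi/2$. For example, after an exact first step on a quadratic, its tangent is $\|g_2\|/\|g_1\|$, which can be arbitrarily large. Nevertheless, the denominator in (2.1) gives a substitute for an angle bound. By (2.3), both parameters satisfy

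$$|\beta_k|\,\|d_{k-1}\|\le\frac{\|g_k\|(\|g_k\|+\|g_{k-1}\|+\|d_{k-1}\|)}{\|d_{k-1}\|}\le\frac{\|g_k\|^2}{\|g_{k-1}\|}+2\|g_k\|.$$

The matrix in (2.2) is an orthogonal projection, so

$$\|d_k\|\le\|g_k\|^2\Big(\frac3{\|g_k\|}+\frac1{\|g_{k-1}\|}\Big),\qquad k\ge2. \tag{2.6}$$

Since $\rho\alpha_k\|g_k\|^2\le f_k-f_{k+1}$, it follows that

$$\rho\|s_k\|\le3\,\frac{f_k-f_{k+1}}{\|g_k\|}+\frac{f_k-f_{k+1}}{\|g_{k-1}\|}. \tag{2.7}$$

For $k=1$ this holds without the last term.

For convex $f$, each quotient in (2.7) is at most the distance from an iterate to a later level set. A long step is therefore paid for at the current iterate or at the preceding one. This leads us to look for a bound on sums of such distances that assumes nothing about individual steps.

## 3. Convergence analysis

Our assumption on (1.1) is the following.

**(A)** The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and it has a minimizer $x^*$.

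Such a function has a continuous gradient, and both line searches are well defined. The level set $\Omega=\{x:f(x)\le f(x_1)\}$ may be unbounded. Throughout, $t^\pm=\max\{\pm t,0\}$, $\mathbb B^m$ is the closed unit ball of $\mathbb R^m$, and

$$K=32\pi^2,\qquad\gamma=2^{1-n},\qquad\Gamma(t)=(6Kt)^{2^{n-1}}.$$

For a continuous convex function $\psi$ on $\mathbb B^m$, $m\ge1$, and for $0\le w\le2$, define

$$\mu_w(\psi)=\min\big\{\max\{\psi(\xi),\psi(\xi')\}:\ \xi,\xi'\in\mathbb B^m,\ \|\xi-\xi'\|\ge w\big\}.$$

Thus $\mu_0(\psi)=\min\psi$, and $\mu_w(\psi)$ is the lowest level whose sublevel set has diameter at least $w$. Put

$$G_w(\psi)=\mu_w(\psi)-\mu_0(\psi)\ge0.$$

The first lemma describes how this quantity responds to tilting and to truncation.

**Lemma 3.1.** *Let $\psi$ be continuous and convex on $\mathbb B^m$, let $a$ be affine, and let $0<w\le2$. Then*

$$G_w(\psi+a)\le G_w(\psi)+w\|\nabla a\|, \tag{3.1}$$

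$$G_w(\psi^+)=G_w(\psi)+\mu_w(\psi)^--\mu_0(\psi)^-. \tag{3.2}$$

*Proof.* Put $\psi_t=\psi+ta$. The functions $t\mapsto\mu_0(\psi_t)$ and $t\mapsto\mu_w(\psi_t)$ are Lipschitz. Fix $t$ at which both are differentiable, and let $\xi_0$ minimize $\psi_t$. For every real $h$,

$$\mu_0(\psi_{t+h})\le\mu_0(\psi_t)+h\,a(\xi_0).$$

Hence the derivative of $\mu_0(\psi_t)$ equals $a(\xi_0)$.

There is a pair attaining $\mu_w(\psi_t)$ whose two points lie within distance $w$ of $\xi_0$. Indeed, suppose that an optimal pair contains a point $\xi$ with $\|\xi-\xi_0\|>w$. Replace the pair by $\xi_0$ and the point of $[\xi_0,\xi]$ at distance $w$ from $\xi_0$. By convexity, both new values are at most $\psi_t(\xi)$, so the new pair is also optimal.

Testing with such a pair gives, for $h>0$,

$$\mu_w(\psi_{t+h})\le\mu_w(\psi_t)+h\big(a(\xi_0)+w\|\nabla a\|\big).$$

Therefore $\frac{d}{dt}G_w(\psi_t)\le w\|\nabla a\|$ almost everywhere. Integration over $[0,1]$ proves (3.1).

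Since $t\mapsto t^+$ is nondecreasing, we have $\mu_w(\psi^+)=\mu_w(\psi)^+=\mu_w(\psi)+\mu_w(\psi)^-$. The same holds for $\mu_0$, and subtraction gives (3.2). □

We now prove the geometric inequality. The use of support functions of growing convex hulls comes from the mean width method of [14, 15]. Instead of averaging these functions over all directions at once, we restrict them to random sections, one dimension at a time.

**Theorem 3.1.** *Let $z_0,\dots,z_N\in\mathbb R^n$ be arbitrary. Let $D$ be the diameter of this set and let $\ell=\sum_{i=1}^N\|z_i-z_{i-1}\|$. Then*

$$S:=\sum_{i=1}^N\operatorname{dist}\big(z_i,\operatorname{conv}\{z_0,\dots,z_{i-1}\}\big)\le K D^\gamma\ell^{1-\gamma}. \tag{3.3}$$

*Proof.* We may assume $S>0$. Define

$$h_i(u)=\max_{j\le i}u^Tz_j,\qquad\psi_0=0,\qquad\psi_i(u)=h_{i-1}(u)-u^Tz_i\quad(i\ge1).$$

Each $\psi_i$ is convex and positively homogeneous, and for $i\ge1$,

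$$\psi_i^-=h_i-h_{i-1},\qquad\psi_i(u)=\psi_{i-1}^+(u)-u^T(z_i-z_{i-1}). \tag{3.4}$$

For a nonempty compact set $Q\subset\mathbb B^n$, put $S(Q)=\sum_{i=1}^N\max_Q\psi_i^-$, and put $S(\emptyset)=0$. By separation, $\max_{\mathbb B^n}\psi_i^-$ is the $i$th distance in (3.3). Hence

$$S(Q)\le S(\mathbb B^n)=S\le\ell,\qquad S(\{u\})=h_N(u)-h_0(u)\le D\quad(u\in\mathbb B^n). \tag{3.5}$$

Call $Q$ an *$m$-slice* if it is the intersection of $\mathbb B^n$ with an $m$-dimensional affine subspace that meets the interior of $\mathbb B^n$. A $0$-slice is a point. For $m\ge1$, an $m$-slice is a ball of radius at most one. We parametrize it by $\xi\in\mathbb B^m$ through an affine bijection that does not increase distances.

**Step 1: random sections.** Let $Q$ be an $m$-slice with $m\ge1$, and let $\omega$ be a standard Gaussian vector in $\mathbb R^{m+1}$. Let $Q_\omega$ be the subset of $Q$ defined by $\omega^T(\xi,1)=0$. Almost surely, $Q_\omega$ is empty or an $(m-1)$-slice.

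For $\xi,\xi'\in\mathbb B^m$, let $\vartheta$ be the angle between $(\xi,1)$ and $(\xi',1)$. By rotational symmetry, the inner products of these vectors with $\omega$ have opposite signs with probability $\vartheta/\pi$. Moreover,

$$4\sin^2\vartheta\ge(1+\|\xi\|^2)(1+\|\xi'\|^2)-(1+\xi^T\xi')^2\ge\|\xi-\xi'\|^2.$$

Thus, in the coordinates $\xi$,

$$\Pr\big(Q_\omega\text{ meets }[\xi,\xi']\big)\ge\frac{\|\xi-\xi'\|}{2\pi}. \tag{3.6}$$

**Step 2: the first section.** Take $Q=\mathbb B^n$. If $r=\max_Q\psi_i^->0$, this maximum is attained at a unit vector $u$. By homogeneity, $\psi_i^-\ge tr$ on $[tu,u]$ for $0<t<1$. By (3.6), the $i$th term of $S(Q_\omega)$ has expectation at least

$$r\int_0^1\frac{1-t}{2\pi}\,dt=\frac r{4\pi}.$$

Summing over $i$, we find an $(n-1)$-slice $Q_{n-1}$ with

$$S(Q_{n-1})\ge\frac S{4\pi}. \tag{3.7}$$

**Step 3: each further section.** Let $Q$ be an $m$-slice with $m\ge1$ and $S(Q)>0$. Regard the $\psi_i$ as functions of $\xi\in\mathbb B^m$, and take $w=S(Q)/(2\ell)\le1/2$.

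By (3.4), $\psi_i-\psi_{i-1}^+$ is affine in $\xi$, with gradient norm at most $\|z_i-z_{i-1}\|$. Lemma 3.1 gives

$$G_w(\psi_i^+)\le G_w(\psi_{i-1}^+)+w\|z_i-z_{i-1}\|+\mu_w(\psi_i)^--\mu_0(\psi_i)^-.$$

We sum this over $i$. Since $G_w(\psi_0^+)=0$, $G_w(\psi_N^+)\ge0$ and $\sum_i\mu_0(\psi_i)^-=S(Q)$, we obtain

$$\sum_{i=1}^N\mu_w(\psi_i)^-\ge S(Q)-w\ell=\frac{S(Q)}2.$$

By convexity, $\psi_i^-\ge\mu_w(\psi_i)^-$ on a segment of length at least $w$. Hence (3.6) yields

$$\mathbb E\,S(Q_\omega)\ge\frac w{2\pi}\cdot\frac{S(Q)}2=\frac{S(Q)^2}{8\pi\ell}.$$

Therefore some $(m-1)$-slice $Q'$ satisfies

$$\frac{S(Q')}{8\pi\ell}\ge\Big(\frac{S(Q)}{8\pi\ell}\Big)^2. \tag{3.8}$$

Starting from $Q_{n-1}$ and applying (3.8) $n-1$ times, we reach a point. By (3.5) and (3.7),

$$\frac D{8\pi\ell}\ge\Big(\frac S{32\pi^2\ell}\Big)^{2^{n-1}},$$

which implies (3.3). □

The next lemma turns (3.3) into a criterion for finite length. Boundedness of the sequence is part of its conclusion.

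**Lemma 3.2.** *Let $F:\mathbb R^n\to(-\infty,+\infty]$ be convex with a minimizer $x^*$. Let the values $F(x_k)$ be finite and nonincreasing, and put $\Omega_k=\{x:F(x)\le F(x_k)\}$. Suppose that, for an integer $p\ge1$ and constants $\kappa\ge1$ and $b\ge0$,*

$$\sum_{k=1}^N\|s_k\|\le b+\kappa\sum_{k=1}^N\operatorname{dist}(x_k,\Omega_{k+p})\qquad\text{for all }N\ge1. \tag{3.9}$$

*Then*

$$\sum_{k\ge1}\|s_k\|\le e^{\Gamma(p\kappa)}\big(b+\|x_1-x^*\|\big), \tag{3.10}$$

$$\sum_{k\ge1}\|s_k\|\le\max\{2b,\ \Gamma(p\kappa)\operatorname{diam}\Omega_1\}. \tag{3.11}$$

*Proof.* Translate so that $x^*=0$, write $r_k=\operatorname{dist}(x_k,\Omega_{k+p})$, and fix $N$. Let $\lambda_1\ge\lambda_2\ge\cdots>0$. Summation by parts in (3.9) gives

$$\sum_{k=1}^N\lambda_k\|s_k\|\le b\lambda_1+\kappa\sum_{k=1}^N\lambda_kr_k.$$

Put $\tilde x_k=\lambda_kx_k$. Let $\tilde\ell$ be the length of the path $\tilde x_1,\dots,\tilde x_N$, and let $\tilde D$ be the diameter of $\{0,\tilde x_1,\dots,\tilde x_N\}$. For $j\ge k+p$ we have $\tilde x_j/\lambda_k\in[0,x_j]\subset\Omega_{k+p}$. Since $\Omega_{k+p}$ is convex and contains $0$,

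$$\lambda_kr_k\le\operatorname{dist}\big(\tilde x_k,\operatorname{conv}(\{0\}\cup\{\tilde x_j:j\ge k+p\})\big).$$

For each residue class modulo $p$, consider the path that starts at $0$ and visits the points $\tilde x_k$, $k\le N$, of that class in decreasing order of $k$. Its length is at most $\tilde\ell+\tilde D$. Applying Theorem 3.1 to these $p$ paths gives

$$\sum_{k=1}^N\lambda_k\|s_k\|\le b\lambda_1+Kp\kappa\,\tilde D^\gamma(\tilde\ell+\tilde D)^{1-\gamma}. \tag{3.12}$$

We use two choices of weights.

(i) Choose $t_1>b+\|x_1\|$, and put $t_{k+1}=t_k+\|s_k\|$ and $\lambda_k=1/t_k$. Then $\|x_k\|\le t_k$, so $\tilde D\le2$, and

$$\|\tilde x_{k+1}-\tilde x_k\|\le\frac{\|s_k\|}{t_k}+t_{k+1}\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)=\frac{2\|s_k\|}{t_k}.$$

For $\Lambda=\sum_{k\le N}\|s_k\|/t_k$, inequality (3.12) gives

$$\Lambda\le1+2Kp\kappa(\Lambda+1)^{1-\gamma}.$$

If $\Lambda>2$, this implies $\Lambda/2\le3Kp\kappa\Lambda^{1-\gamma}$. Thus $\Lambda\le\Gamma(p\kappa)$ in every case, and

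$$t_{N+1}=t_1\prod_{k\le N}\Big(1+\frac{\|s_k\|}{t_k}\Big)\le t_1e^{\Gamma(p\kappa)}.$$

Letting $N\to\infty$ and $t_1\downarrow b+\|x_1\|$ proves (3.10).

(ii) Suppose that $D=\operatorname{diam}\Omega_1$ is finite, and take $\lambda_k=1$. For $\ell=\sum_{k\le N}\|s_k\|$, inequality (3.12) gives $\ell\le b+Kp\kappa D^\gamma(\ell+D)^{1-\gamma}$. If $\ell>\max\{2b,D\}$, then $\ell/2\le2Kp\kappa D^\gamma\ell^{1-\gamma}$, so $\ell\le\Gamma(p\kappa)D$. This proves (3.11). □

To verify (3.9), we use the subgradient inequality in the form

$$F(x_k)-F(x_{k+p})\le\|v\|\operatorname{dist}(x_k,\Omega_{k+p}),\qquad v\in\partial F(x_k). \tag{3.13}$$

Indeed, every $x\in\Omega_{k+p}$ satisfies $F(x_k)-F(x_{k+p})\le F(x_k)-F(x)\le v^T(x_k-x)$.

**Theorem 3.2.** *Suppose that (A) holds, and let $\{x_k\}$ be generated by Algorithm 1. Then $x_k$ converges to a minimizer $\bar x$ of $f$, and*

$$\sum_{k\ge1}\|s_k\|\le\min\big\{e^{\Gamma(8/\rho)}\|x_1-x^*\|,\ \Gamma(8/\rho)\operatorname{diam}\Omega\big\}. \tag{3.14}$$

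*If, in addition, $g$ is Lipschitz near $\bar x$, then $\sum_k\|g_k\|<\infty$ and $f_k-f(\bar x)=o(1/k)$.*

*Proof.* Put $F=f$ and $r_k=\operatorname{dist}(x_k,\Omega_{k+2})$. The decrease $f_k-f_{k+1}$ is at most $f_k-f_{k+2}$, and for $k\ge2$ it is also at most $f_{k-1}-f_{k+1}$. Hence (2.7) and (3.13) give

$$\rho\|s_k\|\le3r_k+r_{k-1},\qquad r_0:=0.$$

This is trivially true after termination. Thus (3.9) holds with $p=2$, $\kappa=4/\rho$ and $b=0$. Lemma 3.2 proves (3.14), and so $x_k$ has a limit $\bar x$.

The remaining claims are clear if the method stops. Otherwise, put $m_k=\min\{\|g_k\|,\|g_{k-1}\|\}$ for $k\ge2$. By (2.6), $\|d_k\|\le4\|g_k\|^2/m_k$. We claim that there is a point $\xi_k$ with $\|\xi_k-x_k\|\le\|s_k\|/\delta$ and

$$m_k\le\|s_k\|+\frac4{1-\sigma}\|g(\xi_k)-g_k\|. \tag{3.15}$$

**Case I (Wolfe search).** By (2.3) and (2.5), $(g_{k+1}-g_k)^Td_k\ge(1-\sigma)\|g_k\|^2$. The Cauchy–Schwarz inequality gives (3.15) with $\xi_k=x_{k+1}$.

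**Case II (Armijo search).** If $\alpha_k=1$, then $m_k\le\|d_k\|=\|s_k\|$, and we take $\xi_k=x_k$. Otherwise the step $\alpha_k/\delta$ was rejected. By the mean value theorem, some $\xi_k\in[x_k,x_k+s_k/\delta]$ satisfies

$$(g(\xi_k)-g_k)^Td_k>(1-\rho)\|g_k\|^2\ge(1-\sigma)\|g_k\|^2,$$

and (3.15) follows as in Case I.

By continuity of $g$, the right side of (3.15) tends to zero and the left side tends to $\|g(\bar x)\|$. Thus $\bar x$ is a minimizer.

If $g$ is Lipschitz near $\bar x$, then (3.14) and (3.15) give $\sum_km_k<\infty$. Since $\|g_k\|\le m_k+\|g_k-g_{k-1}\|$, we also have $\sum_k\|g_k\|<\infty$. Finally, $f_k-f(\bar x)\le\|g_k\|\|x_k-\bar x\|$. The gaps $f_k-f(\bar x)$ are therefore summable and nonincreasing, so they are $o(1/k)$. □

## 4. Unconstrained optimization problems

We now allow arbitrary nonzero directions satisfying the angle condition

$$-g_k^Td_k\ge\tau\|g_k\|\|d_k\|,\qquad0<\tau\le1. \tag{4.1}$$

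This covers conjugate gradient methods with sufficient descent and $\|d_k\|=O(\|g_k\|)$. It also covers preconditioned and quasi-Newton directions whose positive definite matrices have bounded condition numbers. As before, the method stops when $g_k=0$. The following theorem is a convex counterpart of the result of [11] for analytic functions.

**Theorem 4.1.** *Suppose that (A) holds and that the iteration (1.2) satisfies (2.4) and (4.1). Then $\{x_k\}$ has finite length and converges, and*

$$\sum_{k\ge1}\|s_k\|\le\Big(\frac{6K}{\rho\tau}\Big)^{2^{n-1}}\operatorname{diam}\Omega. \tag{4.2}$$

*If (2.5) also holds at every step, the limit is a minimizer.*

*Proof.* By (2.4), (4.1) and (3.13),

$$\rho\tau\|g_k\|\|s_k\|\le f_k-f_{k+1}\le\|g_k\|\operatorname{dist}(x_k,\Omega_{k+1}).$$

Lemma 3.2, with $p=1$, $\kappa=1/(\rho\tau)$ and $b=0$, gives finite length and (4.2). Under (2.5), we also have $(1-\sigma)\tau\|g_k\|\le\|g_{k+1}-g_k\|\to0$. □

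The doubly exponential factor in (4.2) is unavoidable. To show this, we construct a long closed walk through well separated lattice points and lift it to a slowly rising paraboloid.

Fix an integer $M\ge1$ and put

$$P_j=4^jM^{2^j-1},\qquad j\ge0.$$

Call $q,q'\in\mathbb Z^m$ *neighbors* if their first coordinates differ by $1$ or $2$ and each other coordinate differs by at most $1$. Call them *separated* if $|q^{(j)}-q'^{(j)}|\ge P_{j-1}$ for some $j\in\{1,\dots,m\}$.

**Lemma 4.1.** *For every $m\ge1$ there is a $P_m$-periodic sequence $q_k\in\mathbb Z^m$ such that $|q_k^{(j)}|\le P_j$ for all $j$, consecutive terms are neighbors, and $q_k,q_l$ are separated whenever $k\not\equiv l\pmod{P_m}$.*

*Proof.* We construct by induction two lists $U_0,\dots,U_{P_m-1}$ and $V_0,\dots,V_{P_m-1}$ in $\mathbb Z^m$ with the following properties:

- All $2P_m$ entries obey the coordinate bounds and are pairwise separated.
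- Consecutive entries of each list are neighbors.
- Each of the two last entries is a neighbor of each of the two first entries.

Repeating the first list then proves the lemma.

For $m=1$, take

$$U=(0,2,\dots,P_1-2,\ P_1-1,P_1-3,\dots,1),\qquad V_i=-1-U_i.$$

The entries are distinct integers. The first entries are $0,-1$ and the last entries are $1,-2$, so all three properties hold.

Given the lists in $\mathbb Z^m$, extend them periodically to all integer indices. The number $T=P_{m+1}/2$ is a multiple of $P_m$. For $-T\le i<T$, put

$$\hat U_i=(U_i,i),\qquad\hat V_i=(V_i,-1-i),$$

and take as new lists

$$(\hat U_0,\dots,\hat U_{T-1},\hat V_{-T},\dots,\hat V_{-1}),\qquad(\hat V_0,\dots,\hat V_{T-1},\hat U_{-T},\dots,\hat U_{-1}).$$

The new coordinate has absolute value at most $T$. Two new entries that come from different old entries are separated by induction. If they come from the same old entry, their new coordinates differ by a nonzero multiple of $P_m$, so they are again separated.

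Within each half of a new list, consecutive entries are neighbors by induction. At the middle of each list, the old coordinates pass from a last entry to a first entry, and the new coordinate does not change. Finally, the new first and last entries come from old first and last entries, respectively, and their new coordinates lie in $\{0,-1\}$. This verifies the third property. □

**Theorem 4.2.** *Let $n\ge2$, $0<\tau\le1/64$, $0<\rho\le1/10$ and $\rho<\sigma<1$. There exist a convex function on $\mathbb R^n$, with Lipschitz gradient and bounded level sets, and a finite run of (1.2) satisfying (2.3)–(2.5) and (4.1), such that the run ends at a minimizer and*

$$\sum_k\|s_k\|\ge\Big(\frac1{128\tau}\Big)^{2^{n-1}}\operatorname{diam}\Omega>0. \tag{4.3}$$

*Moreover, for each $n\ge2$, inequality (3.3) fails if $\gamma$ is increased, whatever constant replaces $K$.*

*Proof.* Put $m=n-1$, $M=\lfloor1/(64\tau)\rfloor\ge1/(128\tau)$ and $\varepsilon=1/(16M)$. Then

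$$\varepsilon P_j/P_{j-1}^2=4^{-j},\qquad j\ge1. \tag{4.4}$$

Let $E(q)=\sum_{j=1}^m(q^{(j)}/P_{j-1})^2$. With $q_k$ from Lemma 4.1, define vectors of $\mathbb R^n$ by

$$x_k=\Big(\big(2^{-j}q_k^{(j)}\big)_{j\le m},\ \varepsilon E(q_k)+\frac{\varepsilon k}{P_m}\Big),\qquad\nu_k=\Big(\big(2^{j+1}\varepsilon q_k^{(j)}/P_{j-1}^2\big)_{j\le m},\ -1\Big).$$

Expanding the squares gives, for $l>k$,

$$\nu_k^T(x_k-x_l)=\varepsilon\Big(E(q_k-q_l)+\frac{l-k}{P_m}\Big)\ge\varepsilon. \tag{4.5}$$

The inequality holds because either $q_k,q_l$ are separated or $l-k\ge P_m$. For $l=k+1$, the expression in parentheses is at most $4+\frac1{15}+\frac14<5$.

By (4.4), $\|\nu_k\|^2\le1+\frac43$. The first $m$ coordinates of $s_k$ have squared norm between $\frac14$ and $1+\frac1{12}$. Its last coordinate has absolute value at most

$$\sum_{j\le m}2\cdot4^{-j}\big|q_{k+1}^{(j)}-q_k^{(j)}\big|+\frac{\varepsilon}{P_m}\le1+\frac16+\frac1{64}.$$

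Consequently,

$$\|\nu_k\|<2,\qquad\tfrac12\le\|s_k\|<2,\qquad\varepsilon\le-\nu_k^Ts_k<5\varepsilon. \tag{4.6}$$

By periodicity, the diameter of $\{x_1,\dots,x_N\}$ is $D_N=\varepsilon N/P_m+O(1)$ as $N\to\infty$. The length $\ell_N$ of this path is at least $(N-1)/2$. Since $P_m/(2\varepsilon)=8\cdot4^mM^{2^m}$, we can fix $N$ with

$$\ell_N\ge M^{2^m}(D_N+2). \tag{4.7}$$

We realize the path using rapidly decreasing weights, in the spirit of the constructions in [13, 19]. Let $C=\operatorname{conv}\{x_1,\dots,x_N\}$ and, for $\eta>0$, let

$$f(x)=\operatorname{dist}(x,C)^2+\sum_{k=1}^{N-1}\eta^k\Big[\Big(1+\frac{\nu_k^T(x-x_k)}\varepsilon\Big)^+\Big]^2.$$

This function is convex and coercive, and its gradient is Lipschitz. By (4.5), the $k$th summand and its gradient vanish at $x_l$ for $l>k$. Thus $f_N=0$ and $g_N=0$. For $k<N$, as $\eta\downarrow0$,

$$f_k=\eta^k(1+O(\eta)),\qquad g_k=\eta^k\big(2\nu_k/\varepsilon+O(\eta)\big).$$

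Hence $(f_k-f_{k+1})/\eta^k\to1$ and $g_{k+1}^Ts_k/\eta^k\to0$. By (4.6), $-g_k^Ts_k/\eta^k$ tends to a number in $[2,10)$, and the cosine of the angle between $-g_k$ and $s_k$ tends to a number greater than $\varepsilon/4\ge\tau$.

Put $\alpha_k=-g_k^Ts_k/\|g_k\|^2$ and $d_k=s_k/\alpha_k$. For small $\eta$, these limits show that (2.3)–(2.5) and (4.1) hold for all $k<N$. For small $\eta$ we also have $f_1\le1$, so $\operatorname{diam}\Omega\le D_N+2$. Now (4.7) gives (4.3).

Finally, (4.5) and (4.6) show that the reversed path $x_N,\dots,x_1$ has $S\ge\ell_N/(64M)$. If (3.3) held with an exponent $\gamma'>\gamma$ and a constant $K'$, then (4.7) would give $1/(64M)\le K'M^{-\gamma'/\gamma}$. This is false for large $M$. □

**Remark 4.1.** Theorem 4.1 fails in Hilbert space, even for weak convergence on quadratics. With an orthonormal basis $e_0,e_1,\dots$, take

$$f(x)=\sum_{k\ge1}2^{-k}\langle x,e_k\rangle^2,\qquad x_k=\sin(\ln k)\,e_0+\frac{e_k}{k}.$$

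Then $\|s_k\|\le\sqrt3/k$, $-\langle g_k,s_k\rangle=2f_k=\|g_k\|/k$, $f_{k+1}\le f_k/2$ and $\langle g_{k+1},s_k\rangle>0$. Thus (2.4), (2.5) and (4.1) hold with $\rho=1/4$ and $\tau=1/\sqrt3$. The sequence is bounded but has no weak limit.

## 5. Nonsmooth and constrained problems

Lemma 3.2 does not require differentiability, so it also applies to nonsmooth and constrained convex problems. Conditions (5.1) and (5.2) below are the sufficient decrease and relative error conditions of [12], where convergence is derived from the KL property.

**Theorem 5.1.** *Let $F:\mathbb R^n\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and suppose that it has a minimizer. Let $F(x_1)<\infty$. Suppose that there are $c_1,c_2>0$ such that, for every $k\ge1$,*

$$F(x_{k+1})+c_1\|s_k\|^2\le F(x_k), \tag{5.1}$$

$$\|v_{k+1}\|\le c_2\|s_k\|\quad\text{for some }v_{k+1}\in\partial F(x_{k+1}). \tag{5.2}$$

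*Then $\{x_k\}$ has finite length and converges to a minimizer of $F$.*

*Proof.* Put $r_k=\operatorname{dist}(x_k,\Omega_{k+1})$ and $\kappa=\max\{1,c_2/c_1\}$. For $k\ge2$, inequalities (5.1), (5.2) and (3.13) give $\|s_k\|^2\le\kappa r_k\|s_{k-1}\|$. As in [12], we apply the arithmetic–geometric mean inequality to obtain

$$2\|s_k\|\le\|s_{k-1}\|+\kappa r_k.$$

Summation gives (3.9) with $p=1$ and $b=2\|s_1\|$. By Lemma 3.2, the sequence has finite length and a limit $\bar x$. Since $v_k\to0$ and $\partial F$ has closed graph, $0\in\partial F(\bar x)$. □

As an application, split $x$ into blocks $x^{(1)},\dots,x^{(J)}$ and consider

$$F(x)=f(x)+\sum_{i=1}^J\Phi_i(x^{(i)}). \tag{5.3}$$

Let $x_{k,i}$ have its first $i-1$ blocks from $x_{k+1}$ and the others from $x_k$. Given symmetric matrices $H_{k,i}$, update the blocks in the order $i=1,\dots,J$ by

$$x_{k+1}^{(i)}=\arg\min_u\Big\{\Phi_i(u)+\nabla_if(x_{k,i})^Tu+\tfrac12\big(u-x_k^{(i)}\big)^TH_{k,i}\big(u-x_k^{(i)}\big)\Big\}. \tag{5.4}$$

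**Corollary 5.1.** *Let $f$ be convex with $L$-Lipschitz gradient, and let each $\Phi_i$ be proper, lower semicontinuous and convex. Suppose that $F$ has a minimizer, that $F(x_1)<\infty$, and that all eigenvalues of all $H_{k,i}$ lie in $[\underline\lambda,\overline\lambda]$, where $L/2<\underline\lambda\le\overline\lambda<\infty$. Then the iterates of (5.4) have finite length and converge to a minimizer of $F$.*

*Proof.* The verification of (5.1) and (5.2) is standard; compare [20]. Optimality in (5.4) gives

$$\zeta_i:=-\nabla_if(x_{k,i})-H_{k,i}s_k^{(i)}\in\partial\Phi_i\big(x_{k+1}^{(i)}\big).$$

The update of block $i$ therefore increases $\Phi_i$ by at most $\zeta_i^Ts_k^{(i)}$. It increases $f$ by at most $\nabla_if(x_{k,i})^Ts_k^{(i)}+\frac L2\|s_k^{(i)}\|^2$. Adding these bounds over $i$ gives (5.1) with $c_1=\underline\lambda-L/2$.

The vector $\nabla f(x_{k+1})+(\zeta_1,\dots,\zeta_J)$ belongs to $\partial F(x_{k+1})$. Since $\|x_{k+1}-x_{k,i}\|\le\|s_k\|$, its norm is at most $(\sqrt JL+\overline\lambda)\|s_k\|$. Hence (5.2) holds, and Theorem 5.1 applies. □

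For $J=1$, iteration (5.4) is the variable metric forward–backward method. It is a scaled gradient projection method when $\Phi_1$ is an indicator function. In contrast with [9, 10], the corollary imposes no monotonicity or summability condition on the metrics. For $\Phi_i=0$, it gives convergence of the iterates of cyclic block gradient descent, for which rates on function values were proved in [21].

The nonsmooth denoising model in [3, Eq. (5.1)] has the form (5.3). The corollary covers it with bounds on the pixel values and any convex potential with Lipschitz derivative. For the particular potential $\sqrt{t^2+\alpha}$ used there, the objective is semialgebraic, so the KL theory already applies.

## 6. Conclusions

On differentiable convex functions on $\mathbb R^n$ that attain their minimum, the SRMIL and SMRMIL iterates have finite length and converge to a minimizer under both standard line searches. Their two-step estimate (2.7) led to an inequality valid for all polygonal paths, whose exponent $2^{1-n}$ is optimal. For convex problems with a solution, this inequality replaces the KL property in the two standard frameworks for descent methods.

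Some questions remain open. The lower bound of Theorem 4.2 concerns the whole class of directions satisfying the angle condition, and we have not shown that SRMIL or SMRMIL can attain it. We also make no claim that the bound (3.10) in terms of the initial distance is optimal. Finally, the argument uses nested level sets, so it does not directly cover nonmonotone line searches.

## References

1. M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Natl. Bur. Stand.*, **49** (1952), 409–436.
2. R. Fletcher, C. M. Reeves, Function minimization by conjugate gradients, *Comput. J.*, **7** (1964), 149–154.
3. Y. Cai, H. Yue, C. Mo, Applications of two sufficient descent spectral conjugate gradient methods in image denoising, *AIMS Math.*, **11** (2026), 8635–8654.
4. M. Rivaie, M. Mamat, L. W. June, M. Ismail, A new class of nonlinear conjugate gradient coefficients with global convergence properties, *Appl. Math. Comput.*, **218** (2012), 11323–11332.
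5. M. Rivaie, M. Mamat, A. Abashar, A new class of nonlinear conjugate gradient coefficients with exact and inexact line searches, *Appl. Math. Comput.*, **268** (2015), 1152–1163.
6. L. Zhang, W. J. Zhou, D. H. Li, Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search, *Numer. Math.*, **104** (2006), 561–572.
7. Jauny, G. Kumar, A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems, arXiv:2608.11689, 2026.
8. R. Burachik, L. M. Graña Drummond, A. N. Iusem, B. F. Svaiter, Full convergence of the steepest descent method with inexact line searches, *Optimization*, **32** (1995), 137–146.
9. P. L. Combettes, B. C. Vũ, Variable metric forward–backward splitting with applications to monotone inclusions in duality, *Optimization*, **63** (2014), 1289–1318.
10. S. Bonettini, M. Prato, New convergence results for the scaled gradient projection method, *Inverse Probl.*, **31** (2015), 095008.
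11. P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.
12. H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods, *Math. Program.*, **137** (2013), 91–129.
13. J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.*, **362** (2010), 3319–3363.
14. P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38** (1991), 211–227.
15. A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, **25** (2015), 1211–1239.
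16. C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, *J. Mach. Learn. Res.*, **22** (2021), 1–63.
17. A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, *J. Convex Anal.*, **29** (2022), 119–128.
18. A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, *J. Optim. Theory Appl.*, **182** (2019), 81–109.
19. J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195** (2022), 553–603.
20. J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.*, **146** (2014), 459–494.
21. A. Beck, L. Tetruashvili, On the convergence of block coordinate descent type methods, *SIAM J. Optim.*, **23** (2013), 2037–2060.
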